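# Sharp mixing thresholds for the integrated error of Dirichlet kernel density estimators on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daayeb, Khardani and Ouimet showed that the mean squared error of the Dirichlet kernel density estimator at an interior point keeps its iid expansion under strong mixing. They assume that the local dependence functions are bounded in $L^p$ and that $\alpha(k)=O(k^{-\nu})$ with $\nu>2(p-1)/(p-2)$. We determine how far this agreement extends to the integrated error, for stationary sequences with a $C^2$ density on the $d$-dimensional simplex, $2\le p\le\infty$ and $\nu>1$. The integrated variance keeps its iid asymptotics when $\nu>4(p-1)/(3p-4)$, and this exponent cannot be lowered. We also find the critical exponents for the integrated squared error, in mean and in probability. Below them, we obtain the exact worst-case rates, for the best deterministic and the best data-driven global bandwidth respectively. These rates are polynomially slower than $n^{-4/(d+4)}$, which a signed boundary kernel attains for every $\nu>1$. The variance lower bound extends to all nonnegative kernels with uniformly small bias.

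## 1. Introduction

A convolution kernel loses mass across the boundary of a bounded support, and there are two standard repairs. Boundary kernels restore the order of the bias by using negative weights (Jones, 1993). Asymmetric kernels keep the weights nonnegative and become narrower near the boundary. On the simplex, the main example of the second kind is the Dirichlet kernel density estimator (KDE) of Aitchison and Lauder (1985), which reduces to the beta KDE of Chen (1999) in dimension one.

For independent and identically distributed (iid) data, the narrowing does not affect the rate of the mean integrated squared error (MISE). Ouimet and Tolosana-Delgado (2022) obtained the usual rate $n^{-4/(d+4)}$. The narrowing does have a cost at the boundary itself (Zhang and Karunamuni, 2010) and under $L^r$ loss with $r\ge4$ (Bertin et al., 2023).

For dependent data, Daayeb et al. (2025) adapted an argument of Bosq (1998) to obtain the iid expansion of the mean squared error at interior points. Their condition is $\nu>2(p-1)/(p-2)$, where $\nu$ is the mixing exponent and $p$ is the integrability exponent of the bivariate densities. Related results hold for gamma kernels (Bouezmarni and Rombouts, 2010) and Wishart kernels (Belzile et al., 2025). For classical kernels, much less is needed once the error is integrated: summable mixing coefficients give an integrated variance of the iid order. See Rio (2017, Chapter 1), and Viennet (1997) and Dedecker and Merlevède (2017) for other losses and coefficients.

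We show that summability is not enough for the Dirichlet KDE. Rare long visits to small regions near the boundary, where the kernel is narrow, can dominate the error over the whole simplex. This happens even with an affine marginal density and bounded bivariate densities. For stationary sequences with $C^2$ densities, $p\ge2$ and $\nu>1$, we locate the onset of this effect and compute its exact worst-case size. We know of no earlier lower bound of this kind for asymmetric kernels.

Several tools are borrowed. Long sojourns and superposed independent components are classical ingredients of mixing counterexamples (Doukhan et al., 1994; Bradley, 2007). We also use the projection of Hájek (1968), a block martingale approximation as in Rio (2017, Chapter 3), and an affine density to saturate the bias, as in Bertin et al. (2023).

Section 2 fixes the notation and Section 3 states the results. Section 4 evaluates the exponents, and Section 5 discusses their scope. The proofs are in Section 6 and rest on the lemmas of Section 7.

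## 2. Definitions and notations

Let $\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\}$ and $s_{d+1}=1-\|s\|_1$. For a strictly stationary $\mathcal S_d$-valued sequence $(X_t)_{t\in\mathbb Z}$ with marginal density $f$, the Dirichlet KDE with bandwidth $b>0$ is
$$
\hat f_{n,b}(s)=\frac1n\sum_{t=1}^n\kappa_{s,b}(X_t),\qquad
\kappa_{s,b}(x)=\frac{\Gamma(1/b+d+1)}{\prod_{i=1}^{d+1}\Gamma(s_i/b+1)}\prod_{i=1}^{d+1}x_i^{s_i/b}.
$$
For an estimator $\hat f$, put $\mathrm{MISE}[\hat f]=\mathsf E\|\hat f-f\|_2^2$ and $\mathrm{IV}[\hat f]=\mathsf E\|\hat f-\mathsf E\hat f\|_2^2$. Unspecified integrals are over $\mathcal S_d$, and $|E|$ is the Lebesgue measure of $E$.

The local dependence function is $h_k=f_{X_0,X_k}-f\otimes f$. The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$.

Throughout, we fix $p\in[2,\infty]$, its conjugate exponent $q\in[1,2]$, a number $\nu>1$ and a constant $L\ge6(d!)^2$. The constants in $\ll$, $\gg$ and $\asymp$, and those denoted by $c$ and $C$, depend only on $(d,p,\nu,L)$.

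## 3. Convergence properties

Let $\mathcal P$ be the class of laws of stationary sequences that satisfy the following assumptions.

- **A1.** $f\in C^2(\mathcal S_d)$, and its derivatives of order $0$, $1$ and $2$ are bounded by $L$.
- **A2.** For every $k\ge1$, the function $h_k$ exists and $\|h_k\|_p\le L$.
- **A3.** For every $k\ge1$, $\alpha(k)\le Lk^{-\nu}$.

The three critical exponents are
$$
\nu_0=\frac4{4-q}=\frac{4(p-1)}{3p-4},\qquad
\nu_\ell=\min\Big\{\nu_0,\ \frac{2(d+6)}{(3-q)(d+4)+(\ell-1)d}\Big\},\quad \ell\in\{1,2\}.
$$
Put
$$
\gamma=d-\frac{2d}q\Big(1-\frac1\nu\Big),\qquad M_1=n,\qquad M_2=n^{1/(1+\nu)}.
$$
For $\nu\le\nu_0$ and $\ell\in\{1,2\}$, define
$$
r_{n,\ell}=\begin{cases}
n^{-2/(2+\gamma)}&\text{if }2\ell d\le q(d+2)\quad\text{(vertex case)},\\[1mm]
\big\{M_\ell^{-\nu(3\ell-q)}\log^{d-1}n\big\}^{2/(d+6)}&\text{otherwise}\quad\text{(spread case)}.
\end{cases}
$$

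**Remark 1.** Assumptions A1–A3 are uniform versions of those of Daayeb et al. (2025), without their restriction on $\nu$. The following facts are elementary.

- One has $\nu_2\le\nu_1\le\nu_0\le2$ and $\nu_1>1$, while $\nu_2>1$ if and only if $q(d+4)>2d$.
- One has $\gamma>d/2$ if and only if $\nu<\nu_0$.
- One has $\nu_\ell=\nu_0$ exactly in the vertex case.
- If $\nu\le\nu_\ell$ and $n\ge3$, then $r_{n,\ell}\ge n^{-4/(d+4)}$. The ratio grows polynomially if $\nu<\nu_\ell$ and tends to zero if $\nu_\ell<\nu\le\nu_0$.

We begin with the range in which dependence has no first-order effect. Let
$$
g(s)=\sum_{i=1}^d\{1-(d+1)s_i\}\partial_if(s)+\frac12\sum_{i,j=1}^ds_i(\mathbf 1_{\{i=j\}}-s_j)\partial_{ij}f(s),\qquad
\psi(s)=(4\pi)^{-d/2}\prod_{i=1}^{d+1}s_i^{-1/2}.
$$

**Theorem 1 (Integrated expansions).** *Fix a law in $\mathcal P$ and let $b=b(n)\to0$.*

*(i) If $\nu>\nu_0$, then $nb^{d/2}\,\mathrm{IV}[\hat f_{n,b}]\to\int\psi f$. If $\nu=\nu_0$, the left side remains bounded.*

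*(ii) If $\nu>\nu_1$, then*
$$
\mathrm{MISE}[\hat f_{n,b}]=b^2\int g^2+n^{-1}b^{-d/2}\int\psi f+o(b^2+n^{-1}b^{-d/2}).
$$

The next result shows that $\nu_0$ is sharp, and that the obstruction is not specific to the Dirichlet kernel. Consider the affine density
$$
f_0(s)=d!\,\Big\{1+\frac14\Big(\|s\|_1-\frac d{d+1}\Big)\Big\}\in\Big[\frac34d!,\ \frac98d!\Big].
$$
For a nonrandom measurable kernel $K$, possibly depending on $n$, write
$$
\tilde f_K(s)=\frac1n\sum_{t=1}^nK(s,X_t),\qquad
B_K(s)=\max_{f\in\{d!,\,f_0\}}\Big|\int K(s,x)f(x)\,dx-f(s)\Big|.
$$

**Theorem 2 (Nonnegative kernels).** *Let $1<\nu<\nu_0$. There are $b_0>0$ and a single law $P^\star\in\mathcal P$, with marginal density $f_0$, for which the following statements hold.*

*(i) If $n^{-q\nu/(2d)}\le b\le b_0$, then every $K\ge0$ with $\sup_sB_K(s)\le b$ satisfies, under $P^\star$,*
$$
\mathrm{IV}[\tilde f_K]\gg n^{-1}b^{-\gamma}\log^{-2}(1/b).
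$$
*In particular, the Dirichlet KDE satisfies $nb^{d/2}\,\mathrm{IV}[\hat f_{n,b}]\to\infty$ whenever $b\to0$ with $b\ge n^{-q\nu/(2d)}$.*

*(ii) If $d=1$ and $n$ is large, then every $K\ge0$ satisfies*
$$
\sup_{\mathcal P}\mathrm{MISE}[\tilde f_K]\gg n^{-3/(3+\gamma)}\log^{-2}n .
$$
*Hence no nonnegative kernel on $[0,1]$ attains the rate $n^{-4/5}$ over $\mathcal P$ when $\nu<8/(8-q)$.*

The two main theorems give the exact rates below the thresholds $\nu_1$ and $\nu_2$.

**Theorem 3 (Exact rate in mean).** *If $1<\nu\le\nu_1$, then, as $n\to\infty$,*
$$
\sup_{\mathcal P}\inf_{b>0}\mathrm{MISE}[\hat f_{n,b}]\ \asymp\ \inf_{b>0}\sup_{\mathcal P}\mathrm{MISE}[\hat f_{n,b}]\ \asymp\ r_{n,1}.
$$
*Moreover, a single law in $\mathcal P$ satisfies $\inf_{b>0}\mathrm{MISE}[\hat f_{n,b}]\gg r_{n,1}\log^{-2}n$ for all large $n$.*

**Theorem 4 (Exact rate in probability).** *If $1<\nu\le\nu_2$, then, for all large $n$,*
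$$
\inf_{b>0}\sup_{\mathcal P}\mathsf E\|\hat f_{n,b}-f\|_2\ll r_{n,2}^{1/2}
\qquad\text{and}\qquad
\sup_{\mathcal P}\mathsf P\Big\{\inf_{b>0}\|\hat f_{n,b}-f\|_2^2\ge c\,r_{n,2}\Big\}\ge c .
$$
*If $\nu>\max(1,\nu_2)$, the first bound holds with $n^{-4/(d+4)}$ in place of $r_{n,2}$.*

The second infimum is inside the probability. The lower bound therefore covers least-squares cross-validation and every other selector of a global bandwidth, including one that knows $f$.

For comparison, we record a version on the simplex of the known bound for classical kernels.

**Proposition 1 (Signed kernels).** *For each $b\in(0,1]$ there is a signed kernel $K$ such that, under A1 and A3 with any $\nu>1$,*
$$
\sup_s|\mathsf E\tilde f_K(s)-f(s)|\ll b,\qquad \mathrm{IV}[\tilde f_K]\ll n^{-1}b^{-d/2}.
$$
*The choice $b=n^{-2/(d+4)}$ gives $\mathrm{MISE}[\tilde f_K]\ll n^{-4/(d+4)}$.*

## 4. Illustration

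The market-share data of Daayeb et al. (2025) have five parts ($d=4$) and are smoothed as three-part compositions ($d=2$). The table gives the thresholds in these two dimensions.

| $p$ | $2(p-1)/(p-2)$ | $\nu_0$ | $\nu_1$, $d=2$ | $\nu_2$, $d=2$ | $\nu_1$, $d=4$ | $\nu_2$, $d=4$ |
|---|---|---|---|---|---|---|
| $2$ | $\infty$ | $2$ | $2$ | $2$ | $2$ | $5/3$ |
| $3$ | $4$ | $8/5$ | $8/5$ | $16/11$ | $8/5$ | $5/4$ |
| $4$ | $3$ | $3/2$ | $3/2$ | $4/3$ | $3/2$ | $15/13$ |
| $\infty$ | $2$ | $4/3$ | $4/3$ | $8/7$ | $5/4$ | $1$ |

For example, take $d=2$, $p=4$ and $\nu=6/5$. The signed kernel has MISE $O(n^{-2/3})$. The optimally tuned Dirichlet KDE has worst-case MISE of order $n^{-4/7}$, and worst-case integrated squared error of order $n^{-7/11}(\log n)^{1/4}$ in probability.

## 5. Discussion

For iid data, the Dirichlet kernel combines nonnegative weights, a uniform bias of order $b$, and an integrated variance of order $n^{-1}b^{-d/2}$. By Theorem 2, no family of kernels has all three properties over $\mathcal P$ when $1<\nu<\nu_0$. This restricts the weights and not the estimate: the positive part of the estimator in Proposition 1 is nonnegative and keeps the iid rate.

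In the vertex case, the least favorable process lingers in one box of side about $b$ near a vertex. In the spread case, it chooses among many boxes along a level set of $s_1\cdots s_d$, and counting these boxes produces the logarithm in $r_{n,\ell}$. When $\max(1,\nu_2)<\nu<\nu_1$, the rate deteriorates in mean but not in probability.

We have not treated $\nu\le1$, $p<2$, leading constants at the critical exponents, or data-driven bandwidths that vary with $s$. The law that realizes the lower bound in Theorem 4 depends on $n$.

## 6. Proofs

We use two published results.

First, Ouimet and Tolosana-Delgado (2022, Theorem 1) show that, for $f\in C^2(\mathcal S_d)$ and $b\to0$,
$$
\mathsf E\kappa_{s,b}(X_0)-f(s)=bg(s)+o(b),\qquad b^{d/2}\,\mathsf{Var}\,\kappa_{s,b}(X_0)\to\psi(s)f(s).\tag{1}
$$
The first relation is uniform in $s$, and the second holds at every interior point.

Second, let $U$ and $U'$ be square-integrable random elements of a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(U')$. Put $G_U(x)=\inf\{t\ge0:\mathsf P(\|U\|>t)\le x\}$. Merlevède et al. (1997, Lemma 2) prove that, with an absolute constant,
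$$
|\mathsf E\langle U,U'\rangle-\langle\mathsf EU,\mathsf EU'\rangle|\ll\int_0^\alpha G_U(x)G_{U'}(x)\,dx.\tag{2}
$$

The law $\kappa_{s,b}$ has coordinate means $(s_i+b)/\{1+(d+1)b\}$ and variances at most $b$. By Taylor's formula, the bias is therefore $O(b)$ uniformly in $s$ and over $\mathcal P$. When $f=f_0$, for every $b>0$,
$$
\mathsf E\hat f_{n,b}(s)-f_0(s)=\frac{d!}4\cdot\frac{b\{d-(d+1)\|s\|_1\}}{1+(d+1)b}.\tag{3}
$$

Put
$$
\mathcal C_k=\int\mathsf{Cov}\{\kappa_{s,b}(X_0),\kappa_{s,b}(X_k)\}\,ds,\qquad
\Sigma(m,b)=\mathcal C_0+2\sum_{k=1}^m|\mathcal C_k|.
$$
By stationarity,
$$
n\,\mathrm{IV}[\hat f_{n,b}]=\mathcal C_0+2\sum_{k=1}^{n-1}(1-k/n)\,\mathcal C_k\le\Sigma(n,b).\tag{4}
$$

The lower bounds use processes built from *admissible configurations*, which are defined before Lemma 3.

### 6.1. Proof of Theorem 1

Lemma 1 gives $b^{d/2}\,\mathsf{Var}\,\kappa_{s,b}(X_0)\ll\psi(s)$, and $\psi$ is integrable. Hence $b^{d/2}\mathcal C_0\to\int\psi f$ by (1) and dominated convergence.

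Since $\nu_0<3/(3-q)$, we may decrease $\nu$ so that Lemma 2 applies. It gives $\sum_{k\ge1}|\mathcal C_k|\ll b^{-\gamma}$. This is $o(b^{-d/2})$ if $\nu>\nu_0$ and $O(b^{-d/2})$ if $\nu=\nu_0$. Part (i) follows from (4). Together with (1), this also gives (ii) when $\nu_1=\nu_0$.

If $\nu_1<\nu_0$, we may assume $\nu\in(\nu_1,\nu_0)$. Then $\rho=\nu(1-q/3)$ satisfies $2(d+6)/\{3(d+4)\}<\rho<1$. Lemma 2 and the weighted arithmetic–geometric mean inequality give
$$
\frac1n\sum_{k=1}^n|\mathcal C_k|\ll n^{-\rho}b^{-d/3}\log^{(d-1)/3}(e/b),\qquad
b^2+n^{-1}b^{-d/2}\ge n^{-\rho}b^{2-\rho(d+4)/2}.
$$
Because $2-\rho(d+4)/2<-d/3$, the covariance sum is $o(b^2+n^{-1}b^{-d/2})$. This proves (ii). ∎

### 6.2. Proof of Theorem 2

For $j\ge1$, let
$$
Q_j=2^{-j}\mathcal S_d,\qquad m_j=\lfloor2^{2dj/(q\nu)}\rfloor,\qquad \omega_j=\tfrac14|Q_j|^{2/q}.
$$
Each triple $(Q_j,m_j,\omega_j)$ is admissible by itself, because $\|u_Q\otimes u_Q\|_p=|Q|^{-2/q}$, $2/q\ge1$ and $\omega_j\le m_j^{-\nu}$. Merge these triples with coefficients $1/(2j^2)$, and let $P^\star$ be the law given by Lemma 3.

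Let $n^{-q\nu/(2d)}\le b\le b_0$, with $b_0$ small. Suppose that $\|s\|_1\le b$ and $B_K(s)\le b$. Expressing the functions $1$ and $\|x\|_1$ in terms of $d!$ and $f_0$, we get
$$
\frac34\le\int K(s,x)\,dx\le\frac54,\qquad\int\|x\|_1K(s,x)\,dx\le9b.
$$
Choose $j$ with $18b\le2^{-j}<36b$. Since $K\ge0$, Markov's inequality gives $\int_{Q_j}K(s,x)\,dx\ge1/4$. Also, $m_j\le b^{-2d/(q\nu)}\le n$. Inequality (9) of Lemma 3 now yields
$$
\mathsf{Var}\,\tilde f_K(s)\gg\frac{\omega_jm_j}{nj^2|Q_j|^2}\gg\frac{b^{-\gamma-d}}{n\log^2(1/b)}.\tag{5}
$$
Integration over $b\mathcal S_d$ proves the bound in (i). By (3), the Dirichlet kernel with bandwidth $b$ has $B_K\le d\cdot d!\,b$. The last claim in (i) follows because $\gamma>d/2$.

For (ii), let $d=1$ and $b=n^{-1/(3+\gamma)}$. This value is in the permitted range, since $3+\gamma\ge2/(q\nu)$. If $B_K>b$ on at least half of $[0,b]$, then the integrated squared bias is $\gg b^3$ for one of the two densities, and both are marginals of laws in $\mathcal P$. Otherwise (5) holds on at least half of $[0,b]$, so $\mathrm{IV}[\tilde f_K]\gg b^3\log^{-2}n$ under $P^\star$. Finally, $3/(3+\gamma)<4/5$ is equivalent to $\nu<8/(8-q)$. ∎

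### 6.3. Proof of Theorem 3

Let $1<\nu\le\nu_0$ and $\ell\in\{1,2\}$, and define $b$ by $b^2=\max\{r_{n,\ell},n^{-4/(d+4)}\}$. Then
$$
n^{-1}\Sigma(\lceil M_\ell\rceil,b)\ll b^2.\tag{6}
$$
Indeed, $n^{-1}\mathcal C_0\ll n^{-1}b^{-d/2}\le b^2$. In the vertex case, use the first bound of Lemma 2 and $n^{-1}b^{-\gamma}\le b^2$. In the spread case, use the second bound and the identity
$$
n^{-1}M_\ell^{1-\nu(1-q/3)}=M_\ell^{-\nu(3\ell-q)/3}.
$$
For $\ell=1$, (4) and (6) give the upper bound of the theorem.

For the lower bound, let $a=r_{n,1}^{1/2}$ and apply Lemma 3 to the configuration of Lemma 4 with $\ell=1$. If $b>a$, the integrated squared bias is $\gg a^2$ by (3).

If $b\le a$ and $s$ lies in one of the $N$ boxes $Q$, then $\int\kappa_{s,b}u_Q\gg1/V\to\infty$. Inequality (9) gives $\mathsf{Var}\,\hat f_{n,b}(s)\gg\omega m/(nNV^2)$. Integrating over the boxes,
$$
\mathrm{IV}[\hat f_{n,b}]\gg\frac{\omega m}{nV}\asymp a^2.
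$$
Since $\sup\inf\le\inf\sup$, the first assertion follows.

To obtain a single law, merge the configurations for the sample sizes $2^j$, $j$ large, with coefficients $1/(2j^2)$. For $2^j\le n<2^{j+1}$, repeat the argument with the $j$th configuration. The only loss is the factor $j^{-2}\asymp\log^{-2}n$. ∎

### 6.4. Proof of Theorem 4

**Upper bound.** We may assume $\nu\le\nu_0$, since $\mathcal P$ shrinks as $\nu$ increases. Take $m=\lceil M_2\rceil$, and take $b$ as in (6) with $\ell=2$. Split $\{1,\dots,n\}$ into $J\ll n/m$ consecutive blocks of length $m$, the last possibly shorter.

Let $U_j\in L^2(\mathcal S_d)$ be the centered sum of the functions $s\mapsto\kappa_{s,b}(X_t)$ over block $j$. Then $\mathsf E\|U_j\|_2^2\le m\Sigma$, where $\Sigma=\Sigma(m,b)$. Let $W_j$ be the conditional expectation of $U_j$ given the blocks $1,\dots,j-2$, with $W_1=W_2=0$.

The variables $U_j-W_j$ with indices of the same parity are orthogonal, so
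$$
\mathsf E\Big\|\sum_j(U_j-W_j)\Big\|_2\ll(n\Sigma)^{1/2}.
$$
Next, apply (2) to $U_j$ and $W_j/\|W_j\|_2$, with $0/0=0$. By the Cauchy–Schwarz inequality, $\mathsf E\|W_j\|_2\ll\{\alpha(m)m\Sigma\}^{1/2}$. Therefore
$$
\sum_j\mathsf E\|W_j\|_2\ll(n\Sigma)^{1/2}(nm^{-1-\nu})^{1/2}\le(n\Sigma)^{1/2}.
$$
By (6), $\mathsf E\|\hat f_{n,b}-f\|_2\ll b+(\Sigma/n)^{1/2}\ll b$. This proves both upper bounds.

**Lower bound.** Let $a=r_{n,2}^{1/2}$ and apply Lemma 3 to the configuration of Lemma 4 with $\ell=2$. We use the variables $\xi_{Q,j}$ and $Z_t$ from the proof of Lemma 3. Put
$$
\mu=\frac{n\omega}m,\qquad \sigma=\Big(\frac{\omega m}n\Big)^{1/2}\asymp aV^{1/2},\qquad
D_Q=\frac1n\sum_{t=1}^n\mathbf 1_{\{Z_t=Q\}}-\theta_Q.
$$
Since $m\le M_2$, we have $\mu\gg1$ and $n\sigma=m\mu^{1/2}\gg n^c$. Also, $a\ge n^{-2/5}$.

*Step 1: a fluctuation of the occupation times.* We claim that there is an event $\mathcal E$ of probability $\gg1$, determined by the $\xi_{Q,j}$, on which
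$$
D_{Q^*}\gg\sigma\ \text{ for some box }Q^*,\qquad\sum_Q|D_Q|\ll\sigma.
$$

In the spread case, $\mu\asymp1$, $\sigma\asymp\omega\asymp m/n\to0$ and $N\to\infty$. Let $\mathcal E$ be the event that exactly one of the $\xi_{Q,j}$ with $1-m<j\le n$ equals one, and that its index satisfies $1\le j\le n-m+1$. The number of ones is binomial with mean $\asymp1$ and success probability tending to zero, so $\mathsf P(\mathcal E)\gg1$. On $\mathcal E$, the selected box has $D_{Q^*}\ge m/n-\omega/N\gg\sigma$, and $\sum_Q|D_Q|\le m/n+\omega\ll\sigma$.

In the vertex case, there is only one box. Put $Y=nD_Q$ and $\lambda=\omega/m$. The indicators $\mathbf 1_{\{Z_t=Q\}}$ have lag-$k$ covariance $(1-\lambda)^{m+k}-(1-\lambda)^{2m}\asymp\lambda(m-k)$ for $0\le k<m$, and zero for $k\ge m$. Hence $\mathsf EY^2\gg m^2\mu$.

Now group the indicators into blocks of length $m$. Blocks of the same parity are independent, and each block sum lies in $[0,m]$ and has mean at most $m\omega$. Expanding fourth powers gives
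$$
\mathsf EY^4\ll m^4(\mu+\mu^2)\ll(n\sigma)^4.
$$
As $Y$ is centered, Hölder's inequality yields $\mathsf EY_+=\frac12\mathsf E|Y|\gg n\sigma$. The Paley–Zygmund and Chebyshev inequalities then give $\mathsf P(cn\sigma\le Y\le Cn\sigma)\gg1$. This proves the claim.

*Step 2: conditional means.* Condition on an outcome of the $\xi_{Q,j}$ in $\mathcal E$. The observations are then independent, and their average density is
$$
\bar f=f_0+\sum_QD_Q(u_Q-u_0),\qquad\|\bar f-f_0\|_1\ll\sigma.
$$
For $E\subseteq\mathcal S_d$, let
$$
\phi_{E,b}(x)=\int_E\kappa_{s,b}(x)\,ds,\qquad T_E(b)=\int_E(\hat f_{n,b}-f_0).
$$
Then $\int\phi_{E,b}=|E|$, and $0\le\phi_{E,b}\ll1$ by Lemma 1. The conditional mean $\bar T_E(b)$ of $T_E(b)$ equals the integral of (3) over $E$ plus $\int\phi_{E,b}(\bar f-f_0)$.

Let $A=\frac14\mathcal S_d$. If $b>a$, then $\bar T_A(b)\ge ca-C\sigma\gg a$.

Suppose that $b\le a$. The bias (3) is nonnegative on $Q^*$, and Lemma 4 gives $\int\phi_{Q^*,b}u_{Q^*}\gg1$. The other boxes are disjoint and satisfy $D_Qu_Q\ge-C\omega/(NV)$, while $u_0\ll1$. Consequently,
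$$
\bar T_{Q^*}(b)\ge c\sigma-C\frac\omega N\mathbf 1_{\{N>1\}}-C\sigma V\gg\sigma .
$$

*Step 3: uniformity over $b\ge n^{-8}$.* The conditional variances of $\phi_{E,b}(X_1),\dots,\phi_{E,b}(X_n)$ sum to $O(n\int\phi_{E,b}\bar f)=O\{n(|E|+\sigma)\}$. Apply Bernstein's inequality and a union bound over $E\in\{A,Q^*\}$ and $1/b\in\{k/n:1\le k\le n^9\}$. With conditional probability tending to one, all these pairs satisfy
$$
|T_E(b)-\bar T_E(b)|\ll\Big\{\frac{(|E|+\sigma)\log n}n\Big\}^{1/2}+\frac{\log n}n .
$$
The right side is $o(a)$ for $E=A$ and $o(\sigma)$ for $E=Q^*$.

Outside an event of unconditional probability $O(1/n)$, all $d+1$ coordinates of $X_1,\dots,X_n$ are at least $n^{-2}$. Write $y=1/b$ and $\Psi=\Gamma'/\Gamma$. For any such observation $x$ and $0<y\le n^8$,
$$
|\partial_y\log\kappa_{s,1/y}(x)|=\Big|\Psi(y+d+1)-\sum_{i=1}^{d+1}s_i\Psi(ys_i+1)+\sum_{i=1}^{d+1}s_i\log x_i\Big|\ll\log n .
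$$
Moving $y$ to the nearest grid point therefore changes $T_E$ by $O(n^{-1}\log n)=o(\sigma)$.

Thus, with probability $\gg1$, every $b\ge n^{-8}$ satisfies $T_A(b)\gg a$ or $T_{Q^*}(b)\gg aV^{1/2}$. In either case, the Cauchy–Schwarz inequality gives $\|\hat f_{n,b}-f_0\|_2\gg a$.

*Step 4: bandwidths $b<n^{-8}$.* On the same event, the cube centered at $X_1$ with half-side $b^{1/2}/n$ lies in $\mathcal S_d$. For $s$ in this cube, (7) gives $\mathrm{KL}(s,X_1)\ll b$, so $\kappa_{s,b}(X_1)\gg b^{-d/2}$ by Lemma 1. Since all summands of $\hat f_{n,b}$ are nonnegative,
$$
\|\hat f_{n,b}\|_2^2\gg b^{-d/2}n^{-d-2}\ge n^{3d-2}\to\infty .
$$
Hence $\|\hat f_{n,b}-f_0\|_2\gg a$ for these bandwidths too. ∎

### 6.5. Proof of Proposition 1

Let $H(s,y)$ be the reproducing kernel of the space of affine functions in $L^2(\mathcal S_d)$, extended by zero for $y\notin\mathcal S_d$. It is bounded. Set
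$$
K(s,x)=b^{-d/2}H\{s,\ s+b^{-1/2}(x-s)\}.
$$
By convexity of $\mathcal S_d$ and Taylor's formula,
$$
\int K(s,x)f(x)\,dx=\int H(s,y)f\{s+b^{1/2}(y-s)\}\,dy=f(s)+O(b).
$$
Since $K(s,x)=0$ unless $\|x-s\|_1\le2b^{1/2}$, we have $\sup_x\|K(\cdot,x)\|_2^2\ll b^{-d/2}$. Inequality (2) then gives $n\,\mathrm{IV}[\tilde f_K]\ll b^{-d/2}\{1+\sum_k\alpha(k)\}\ll b^{-d/2}$. ∎

## 7. Technical lemmas

The first lemma describes the kernel up to the boundary. Let
$$
w_b(s)=b^{-d/2}\prod_{i=1}^{d+1}(s_i+b)^{-1/2},\qquad \mathrm{KL}(s,x)=\sum_{i=1}^{d+1}s_i\log(s_i/x_i),
$$
and recall the standard bounds
$$
\sum_{i=1}^{d+1}(\sqrt{s_i}-\sqrt{x_i})^2\le\mathrm{KL}(s,x)\le\sum_{i=1}^{d+1}\frac{(s_i-x_i)^2}{x_i}.\tag{7}
$$

**Lemma 1.** *For $b\le1$, one has $\kappa_{s,b}(x)\asymp w_b(s)e^{-\mathrm{KL}(s,x)/b}$ and $w_b(s)\ll b^{-d}$. For all $b>0$, one has $\sup_x\int\kappa_{s,b}(x)\,ds\ll1$.*

*Proof.* The first claim follows from $\Gamma(t+1)\asymp(1+t)^{1/2}t^te^{-t}$ for $t\ge0$. The second holds because some coordinate of $s$ is at least $1/(d+1)$.

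For the third claim, the kernel is uniformly bounded when $b>1$, so let $b\le1$. By symmetry, it suffices to integrate over the region where $s_{d+1}$ is the largest coordinate. There, (7) gives
$$
\kappa_{s,b}(x)\ll\prod_{i=1}^d(bs_i)^{-1/2}e^{-(\sqrt{s_i}-\sqrt{x_i})^2/b}.
$$
Each factor has integral at most $2\sqrt\pi$ over $s_i>0$. ∎

The second lemma bounds the integrated covariances. For $z\ge1$, define $\tau(z)\ge1$ by $\tau^3\log^{d-1}(e\tau)=z$. For $z<1$, put $\tau(z)=1$. Then
$$
\tau(z)\asymp z^{1/3}\log^{-(d-1)/3}(ez),\qquad z\ge1.\tag{8}
$$

**Lemma 2.** *Let $1<\nu<3/(3-q)$ and $\rho=\nu(1-q/3)$. Uniformly over $\mathcal P$, $b\le1$ and $m\ge1$, one has $\mathcal C_0\ll b^{-d/2}$ and*
$$
\sum_{k=1}^m|\mathcal C_k|\ll\min\big\{b^{-\gamma},\ m^{1-\rho}b^{-d/3}\log^{(d-1)/3}(e/b)\big\}.
$$

*Proof.* By Lemma 1, $\mathcal C_0\ll\int w_b\ll b^{-d/2}$.

For $t\ge1$, let $\Lambda_t=\{s:w_b(s)>1/(tb^d)\}$. If $s\in\Lambda_t$ and $s_{d+1}$ is its largest coordinate, then $\prod_{i\le d}(1+s_i/b)\le(d+1)t^2$. The set $\{y\in[1,\infty)^d:\prod y_i\le u\}$ has volume at most $u\log^{d-1}u$. Hence, by symmetry, $|\Lambda_t|\ll b^dt^2\log^{d-1}(et)$. Summing over the dyadic levels of $w_b$ gives
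$$
\int_{\Lambda_t}w_b^{q-1}\ll b^{d(2-q)}t^{3-q}\log^{d-1}(et).
$$

The contribution of $\Lambda_t$ to $\mathcal C_k$ is $\iint Rh_k$, where $R(x,y)=\int_{\Lambda_t}\kappa_{s,b}(x)\kappa_{s,b}(y)\,ds$. Hölder's inequality and Lemma 1 give $R(x,y)^q\ll\int_{\Lambda_t}\kappa_{s,b}(x)\kappa_{s,b}(y)^q\,ds$. Integrating in $x$ and $y$, we get $\|R\|_q^q\ll\int_{\Lambda_t}w_b^{q-1}$. By A2, this contribution is at most $L\|R\|_q$ in absolute value.

On the complement of $\Lambda_t$, Lemma 1 gives $\int_{\Lambda_t^c}\kappa_{s,b}(x)^2\,ds\ll1/(tb^d)$ for every $x$. By (2), the complement contributes $O\{\alpha(k)/(tb^d)\}$. Altogether,
$$
|\mathcal C_k|\ll\frac1{tb^d}\Big[k^{-\nu}+\{b^{2d}t^3\log^{d-1}(et)\}^{1/q}\Big].
$$
Applying (2) on the whole simplex also gives $|\mathcal C_k|\ll k^{-\nu}b^{-d}$.

Put $m_b=b^{-2d/(q\nu)}$ and $z_k=k^{-q\nu}b^{-2d}=(m_b/k)^{q\nu}$. Use the first bound with $t=\tau(z_k)$ if $z_k\ge1$, and the second bound otherwise. By (8), for all $k\ge1$,
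$$
|\mathcal C_k|\ll\frac{k^{-\nu}}{b^d\tau(z_k)}\ll k^{-\rho}b^{-d/3}\log^{(d-1)/3}(e+z_k).
$$
Since $\rho<1$ and $z_k\le b^{-2d}$, summing over $k\le m$ proves the second bound of the lemma.

Summing instead over $k\le m_b$ gives $O(m_b^{1-\rho}b^{-d/3})$, because $x^{-\rho}\log^{(d-1)/3}(e+x^{-q\nu})$ is decreasing and integrable on $(0,1)$. The terms with $k>m_b$ sum to $O(m_b^{1-\nu}b^{-d})$. Both quantities are $O(b^{-\gamma})$. ∎

The third lemma constructs the processes. A *configuration* is a countable family of triples $(Q,m_Q,\omega_Q)$, where $Q\subseteq\mathcal S_d$ has positive measure, $m_Q\in\mathbb N$ and $\omega_Q>0$. We use $Q$ as the label of its triple; the sets may overlap or repeat. Write $u_Q=\mathbf 1_Q/|Q|$. The configuration is *admissible* if
$$
\sum_Q\omega_Qu_Q\le\frac14,\qquad
\Big\|\sum_Q\omega_Q\,u_Q\otimes u_Q\Big\|_p\le1,\qquad
\sum_{Q:\,m_Q>k}\omega_Q\le k^{-\nu}\quad(k\ge1).
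$$
To *merge* configurations, multiply their weights by positive coefficients of sum at most one and take the union. By the triangle inequality, merging preserves admissibility.

**Lemma 3.** *Every admissible configuration yields a law in $\mathcal P$ with marginal density $f_0$ such that, for all $n$ and all integrable $\phi\ge0$,*
$$
\mathsf{Var}\Big\{\frac1n\sum_{t=1}^n\phi(X_t)\Big\}\gg\frac1n\sum_{Q:\,m_Q\le n}\omega_Qm_Q\Big(\int\phi u_Q-2\,d!\int\phi\Big)_+^2.\tag{9}
$$

*Proof.* Let $\xi_{Q,j}$, $j\in\mathbb Z$, be independent Bernoulli variables with means $\omega_Q/m_Q$. Call $Q$ *active* at time $t$ if $\xi_{Q,j}=1$ for some $j\in(t-m_Q,t]$. This event has probability at most $\omega_Q$, and $\sum_Q\omega_Q\le1/4$ by the first admissibility condition.

Set $Z_t=Q$ if $Q$ is the only active label at time $t$, and $Z_t=0$ if no label or several labels are active. Let $\theta_z=\mathsf P(Z_t=z)$ and
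$$
u_0=\theta_0^{-1}\Big(f_0-\sum_Q\theta_Qu_Q\Big).
$$
Since $\theta_Q\le\omega_Q$ and $\theta_0\ge3/4$, the function $u_0$ is a density bounded by $\frac32d!$. Using independent auxiliary uniform variables, draw $X_t$ from $u_{Z_t}$. The resulting sequence is stationary with marginal density $f_0$, so A1 holds.

Distinct labels are activated independently. Splitting according to $(Z_0,Z_k)$ therefore gives, for $k\ge1$,
$$
f_{X_0,X_k}\le u_0\otimes f_0+f_0\otimes u_0+\frac1{16}+\sum_Q\omega_Q\,u_Q\otimes u_Q.
$$
Hence $\|h_k\|_p\le6(d!)^2$, and A2 holds.

Next, replace all $\xi_{Q,j}$ with $j\le0$ by independent copies. This produces a copy of $(X_t)_{t\ge k}$ that is independent of $(X_t)_{t\le0}$. The copy equals the original unless some $\xi_{Q,j}$ with $k-m_Q<j\le0$, or its replacement, equals one. Thus $\alpha(k)\le2\sum_{m_Q>k}\omega_Q\le2k^{-\nu}$, and A3 holds.

Finally, let $S=\sum_{t=1}^n\phi(X_t)$, and assume that $\mathsf{Var}\,S<\infty$, since otherwise there is nothing to prove. By independence of the $\xi_{Q,j}$ and Bessel's inequality,
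$$
\mathsf{Var}\,S\ge\sum_{Q,j}\frac{\omega_Q}{m_Q}\Big(1-\frac{\omega_Q}{m_Q}\Big)\big\{\mathsf E(S\mid\xi_{Q,j}=1)-\mathsf E(S\mid\xi_{Q,j}=0)\big\}^2.
$$
Only the times $t\in[j,j+m_Q)$ contribute to the difference. At such a time, no other label is active with probability at least $3/4$, and $\mathsf P(\xi_{Q,j}=0)\ge3/4$. Hence
$$
\mathsf E\{\phi(X_t)\mid\xi_{Q,j}=1\}\ge\frac34\int\phi u_Q,\qquad
\mathsf E\{\phi(X_t)\mid\xi_{Q,j}=0\}\le\frac43\int\phi f_0\le\frac32d!\int\phi .
$$
If $m_Q\le n$ and $1\le j\le\lceil n/2\rceil$, at least $m_Q/2$ of these times lie in $[1,n]$. Keeping only these pairs $(Q,j)$ gives (9). ∎

The last lemma supplies the least favorable configurations.

**Lemma 4.** *Let $\ell\in\{1,2\}$, $1<\nu\le\nu_\ell$ and $a=r_{n,\ell}^{1/2}$. For large $n$, there is an admissible configuration of $N$ disjoint boxes $Q\subseteq\frac12\mathcal S_d$, with $|Q|\asymp V\to0$, $m_Q=m$ and $\omega_Q=\omega/N$, such that:*

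*(i) $n^c\le m\le M_\ell$, $\ \omega\asymp m^{-\nu}$ and $\omega m/(nV)\asymp a^2$;*

*(ii) $N=1$ in the vertex case, while $m=\lfloor M_\ell\rfloor$ and $N\to\infty$ in the spread case;*

*(iii) $\int_Q\kappa_{s,b}(x)\,dx\gg1$ for every box $Q$, every $s\in Q$ and every $b\le a$.*

*Proof.* Take $m=\lfloor a^{-2d/(q\nu)}\rfloor$ in the vertex case and $m=\lfloor M_\ell\rfloor$ in the spread case. In both cases $m\ge n^c$. Put
$$
z=m^{-q\nu}a^{-2d},\qquad\tau=\tau(z),\qquad V=a^d\tau,\qquad\omega=c_0m^{-\nu},
$$
where $c_0\in(0,1]$ is a small constant. Note that $n=M_\ell^{1+(\ell-1)\nu}$.

In the vertex case, $n=a^{-(2+\gamma)}$. The condition $2\ell d\le q(d+2)$ is equivalent to
$$
\frac{2d}{q\nu}\{1+(\ell-1)\nu\}\le2+\gamma,
$$
so $m\le M_\ell$. Moreover, $z\ge1$ and $\tau\to1$. Thus $\omega m/(nV)\asymp a^{-\gamma}/n=a^2$.

In the spread case,
$$
z=M_\ell^{\,3\nu\{2\ell d-q(d+2)\}/(d+6)+o(1)}
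$$
grows as a positive power of $n$. By (8), $V\asymp a^{d/3}M_\ell^{-q\nu/3}\log^{-(d-1)/3}n$. Since $\omega m/n\asymp M_\ell^{-\ell\nu}$, the definition of $a$ again gives $\omega m/(nV)\asymp a^2$. This proves (i).

Because $a^2\ge n^{-4/(d+4)}$, part (i) implies $V\ll m^{1-\nu}a^{d/2}$. Thus $V\to0$, and $\tau\le a^{-d/2+\eta}$ for some fixed $\eta>0$ and all large $n$.

Let $k=\lfloor\log_2\tau\rfloor$, and let $k_{\max}$ be the largest integer with $da\,4^{k_{\max}+1}\le1/2$. For large $n$, we have $k\le(d-\eta)k_{\max}$. Consider the vectors $(k_1,\dots,k_d)\in\{0,\dots,k_{\max}\}^d$ with sum $k$. In the vertex case, $k=0$ and there is exactly one. In the spread case, there are $\asymp k^{d-1}$ of them, since $k_1,\dots,k_{d-1}$ can be chosen freely within a small multiple of $k$ of $k/d$.

For each such vector, take the $2^k$ boxes
$$
Q=\prod_{i=1}^d\big[aj_i^2,\ a(j_i+1)^2\big),\qquad 2^{k_i}\le j_i<2^{k_i+1},\quad j_i\in\mathbb N.
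$$
All these boxes are disjoint, lie in $\frac12\mathcal S_d$, and have volume $a^d\prod_i(2j_i+1)\asymp V$. Their number is $N\asymp\tau\log^{d-1}(e\tau)$, and (ii) holds.

By the definition of $\tau$, we have $NV^2\asymp a^{2d}z=m^{-q\nu}$. Consequently,
$$
\Big\|\sum_Q\omega_Q\,u_Q\otimes u_Q\Big\|_p\asymp\frac{\omega}{(NV^2)^{1/q}}\asymp c_0,\qquad
\sum_Q\omega_Qu_Q\ll\frac\omega{NV}\le\frac{\omega}{(NV^2)^{1/q}} .
$$
The third admissibility condition holds because $\omega\le m^{-\nu}$. The configuration is therefore admissible when $c_0$ is small.

For (iii), let $s\in Q$ and $b\le a$. For $i\le d$, we have $s_i\ge b$, and $\sqrt{bs_i}\le a(j_i+1)$ is at most the length of the $i$th side of $Q$. Hence, up to a null set, $Q$ contains a box with a corner at $s$ and sides $\frac12\sqrt{bs_i}$.

On this smaller box, $x_i\ge s_i/2$ for $i\le d$ and $x_{d+1}\ge1/2$, so $\mathrm{KL}(s,x)\ll b$ by (7). Lemma 1 gives $\kappa_{s,b}(x)\gg\prod_{i\le d}(bs_i)^{-1/2}$ there. Integrating over the smaller box proves (iii). ∎
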